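# On the Existence of Moments of Instrumental Variables Estimators with Some Invalid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the linear instrumental variables model with normal errors, two-stage least squares has as many integer moments as there are overidentifying restrictions. We ask what becomes of this rule when up to $s$ of the $L$ instruments are invalid, $1\le s\le L-2$, and it is not known which. We consider estimators that are functions of the reduced form coefficients and respect the units of the exposure, such as the median estimator and the Lasso with a fixed penalty. In this class, the $p$-th moment of the estimation error can be bounded uniformly over the coefficients of the model if and only if $p\le L-s-1$. The bound is attained by a least quantile estimator and by the adaptive Lasso started from it. Under the usual relevance, identification and rate conditions, the latter is asymptotically equivalent to the oracle estimator in $p$-th mean for every $p<L-s$. For the median estimator, with $s<L/2$, uniform boundedness already fails at order $\lceil L/2\rceil-s$. The unweighted Lasso has $L-1$ integer moments. For $L\ge8$ its post-Lasso version has exactly two, with either a fixed penalty or a Sargan test stopping rule.

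**Key Words:** adaptive Lasso, existence of moments, instrumental variables estimation, invalid instruments, median estimator

## 1 Introduction

An instrumental variables (IV) estimator measures the causal effect of an exposure by dividing one estimated association by another. The denominator can be close to zero in any finite sample, and so IV estimators tend to have heavy tails. With normal errors, one exposure and $h$ excluded instruments, the Two-Stage Least Squares (2SLS) estimator has a finite moment of order $p$ if and only if $p<h$, see Mariano (1972) and Kinal (1980). This determines whether its bias and mean squared error exist. The absence of moments is a standard argument in the choice between IV estimators, see Fuller (1977) and Hahn et al. (2004). Andrews and Mikusheva (2026) show that, with at least three instruments, stabilising 2SLS near a zero first stage lowers its mean squared error at every parameter value.

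A separate literature allows an unknown subset of the instruments to have direct effects on the outcome. Kang et al. (2016) select this subset by the Lasso. Windmeijer, Farbmacher, Davies and Davey Smith (2017), WFDS from now on, show that strong invalid instruments can defeat the Lasso. Building on Han (2008), they start an adaptive Lasso from the median of the just-identified estimates, and obtain the limiting distribution of the oracle estimator that knows the invalid set. Later contributions include Guo et al. (2018), Windmeijer et al. (2021) and Burman et al. (2026), and Kang et al. (2024) give a review. Estimators of this kind are often compared by simulated bias and root mean squared error, but we know of no results on whether these quantities exist.

This paper asks how many moments an estimator can have when it must guard against $s$ invalid instruments out of $L$. We assume normal errors. We mainly consider *homogeneous* estimators, which are functions of the reduced form coefficients that respect the units of the exposure. Such an estimator, if its error stays bounded in probability under $s$ invalid instruments of any strength, has no moment of order $L-s$, even when all instruments are in fact valid. For $1\le s\le L-2$, its moments cannot be uniformly bounded beyond order $L-s-1$. We give an adaptive Lasso estimator that attains both bounds. As $L-s-1$ is the degree of overidentification of the oracle model with $s$ invalid instruments, no integer moment need be lost by not knowing which they are.

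The median estimator falls well short of this. It has about half the moments of 2SLS, and in the worst case it loses one more for each invalid instrument. With three invalid instruments out of ten, as in the simulations of WFDS, its worst-case mean squared error is infinite at every sample size. The estimator proposed here, with $s=4$, has a bounded fifth moment.

The closest earlier idea is that of He et al. (1990), who relate breakdown points to tail behaviour in regression with fixed regressors. There a high breakdown point protects against heavy-tailed errors. Here the tails come from the estimated first stage, and protection against more invalid instruments makes them heavier. Our initial estimator is the least quantile version of the least median of squares estimator of Rousseeuw (1984), applied to the reduced form coefficients. What is new is the analysis of its moments.

Section 2 sets out the model and the estimators, and Section 3 derives the bounds. Section 4 treats the Lasso and the median. Section 5 presents the estimator that attains the bounds, and Section 6 shows that re-estimation by 2SLS after selection can remove most of the moments. Section 7 gives a bound for estimators that need not be homogeneous. Section 8 concludes.

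We write $\mathbf P_X$ for the projection onto the columns of $\mathbf X$, and $\mathbf M_X=\mathbf I-\mathbf P_X$. The Euclidean norm is $\|\cdot\|$, the $l_p$-norm is $\|\cdot\|_p$, and $\|\cdot\|_0$ counts non-zero elements. A vector of ones is $\iota$. The positive constants $c$ and $C$ may change from line to line, and $f(t)\asymp t^{-\tau}$ means that $ct^{-\tau}\le f(t)\le Ct^{-\tau}$ for all large $t$.

## 2 Model and Estimators

The outcome $\mathbf y$, the exposure $\mathbf d$ and the $n\times L$ matrix of instruments $\mathbf Z$ satisfy

$$\mathbf y=\mathbf d\beta+\mathbf Z\alpha+\boldsymbol\varepsilon,\qquad \mathbf d=\mathbf Z\gamma+\mathbf v. \tag{1}$$

The valid instruments are $V_0=\{j:\alpha_j=0\}$, the invalid ones are $A_0=V_0^c$, and $k=\|\alpha\|_0$. Let $\Theta_s$ be the set of all $(\beta,\gamma,\alpha)$ with $\|\alpha\|_0\le s$.

**Assumption 1** *$\mathbf Z$ is non-random with rank $L$, and $3\le L<n$. The pairs $(\varepsilon_i,v_i)$ are i.i.d. $N(0,\Sigma)$, with $\Sigma$ nonsingular.*

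This assumption is maintained throughout. It allows any strengths of the instruments and any correlation between them short of collinearity. Except in Theorems 3 and 5, $n$, $\mathbf Z$ and $\Sigma$ are fixed, and constants may depend on them. In statements about a given parameter value, constants may also depend on that value.

Let $Q=\mathbf Z'\mathbf Z$ and $S=Q^{-1}$. We write $x=S\mathbf Z'\mathbf d$ and $g=S\mathbf Z'\mathbf y$ for the reduced form coefficients, which are $\widehat\gamma$ and $\widehat\Gamma$ in WFDS. Then

$$x=\gamma+\eta,\qquad g=x\beta+\alpha+e,\qquad (e,\eta)\sim N(0,\Sigma\otimes S). \tag{2}$$

The 2SLS estimator that treats the set $V$ as valid and includes the other instruments as controls is

$$\widehat\beta_V=\frac{x_V'S_{VV}^{-1}g_V}{x_V'S_{VV}^{-1}x_V}.$$

The oracle estimator is $\widehat\beta_{or}=\widehat\beta_{V_0}$. The median estimator $\widehat\beta_m$ is the median of the ratios $\widehat\pi_j=g_j/x_j$, with the two middle ratios averaged when $L$ is even.

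The Lasso estimators minimise over $(b,a)$ the criterion

$$\tfrac12(g-xb-a)'Q(g-xb-a)+\lambda\sum_jw_j|a_j|,\qquad\lambda>0. \tag{3}$$

The first term equals $\frac12\|\mathbf P_Z(\mathbf y-\mathbf db-\mathbf Za)\|^2$. If there are several minimisers, we take the one with the smallest $b$. WFDS use three sets of weights.

- The *unweighted* Lasso has $w_j=1$.
- The *standardised* Lasso has $w_j=\|\mathbf M_{\widehat d}\mathbf Z_j\|$, where $\widehat{\mathbf d}=\mathbf Zx$ and $\mathbf Z_j$ is the $j$-th column of $\mathbf Z$.
- The *adaptive* Lasso $\widehat\beta_{ad}$ of Zou (2006), started from an estimator $\widetilde\beta$, has $w_j=1/|\widetilde\alpha_j|$, where $\widetilde\alpha=g-x\widetilde\beta$. An infinite weight imposes $a_j=0$.

A pair $(b,a)$ minimises (3) if and only if $u=Q(g-xb-a)$ satisfies

$$x'u=0,\qquad |u_j|\le\lambda w_j\ \text{ for all } j,\qquad u_j=\lambda w_j\operatorname{sgn}(a_j)\ \text{ if } a_j\ne0. \tag{4}$$

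**Definition 1** *An estimator is homogeneous if it is a measurable function $T(x,g)$, possibly depending on $\mathbf Z$, with $T(cx,g)=T(x,g)/c$ for all $c>0$. An estimator withstands $s$ invalid instruments if $\sup_{\Theta_s}P(|T-\beta|>t)\to0$ as $t\to\infty$.*

The 2SLS and median estimators are homogeneous. So are the Lasso estimators for fixed $\lambda$, provided that $\widetilde\beta$ is. Withstanding invalid instruments is a weak requirement, as it asks only that the error stays bounded in probability.

We say that $T$ has *tail index* $\tau$ if $P(|T-\beta|>t)\asymp t^{-\tau}$ at every parameter value. Then $E|T|^p<\infty$ if and only if $p<\tau$. All the specific estimators studied below increase by $b$ when $\mathbf y$ is replaced by $\mathbf y+\mathbf db$, so we may set $\beta=0$ when analysing them.

Let $\xi_1\le\dots\le\xi_L$ be the ordered values of $|x_j|$.

**Lemma 1** *For any function $R\ge0$ of $e$, $P(R/\xi_h>t)\le Ct^{-h}E[R^h]$, where $C$ does not depend on $(\beta,\gamma,\alpha)$.*

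**Proof.** Given $e$, the vector $x$ is normal with a fixed nonsingular variance. Any $h$ of its elements therefore have a bounded joint density, and all lie in $[-R/t,R/t]$ with probability at most $C(R/t)^h$. Sum over the subsets of size $h$ and take expectations. ■

**Lemma 2** *Let $\kappa=\max_j(2\lambda LS_{jj})^{1/2}$. Then $|g_j-x_j\widehat\beta_{ad}|\le\kappa+L|\widetilde\alpha_j|$ for all $j$. If $k<L$, then*

$$|\widehat\beta_{ad}-\beta|\le L|\widetilde\beta-\beta|+\frac{\kappa+(L+1)\|e\|_\infty}{\xi_{L-k}}.$$

**Proof.** At $(\widetilde\beta,\widetilde\alpha)$ the criterion is at most $\lambda L$. Both of its terms are therefore at most $\lambda L$ at the minimum. This gives $|g_j-x_jb-a_j|\le\kappa$ and $|a_j|\le L|\widetilde\alpha_j|$, and hence the first claim. For the second, apply the first to the valid instrument with the largest $|x_j|$, for which $g_j=x_j\beta+e_j$ and $|x_j|\ge\xi_{L-k}$. ■

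An algebraic bound of this kind for $k=0$ holds at every $\alpha$ once $e$ is replaced by $\alpha+e$. We use this repeatedly to obtain tail indices.

## 3 A Bound on the Number of Moments

A homogeneous estimator responds to the relative sizes of the $x_j$. If it can disregard $s$ very strong instruments, it must also disregard $s$ ordinary ones in those samples in which the other $L-s$ happen to look very weak. The following theorem makes this precise.

**Theorem 1** *Let $T$ be homogeneous and withstand $s$ invalid instruments, $0\le s\le L-1$. Fix $\beta$ and $\gamma$.*

1. *For every $\alpha$, $P(T\ge t)\ge ct^{-(L-s)}$ for all large $t$. In particular, $E|T|^{L-s}=\infty$.*
2. *At $\alpha^t=(t,0,\dots,0)'$, $P(T\ge t)\ge ct^{-(L-s-1)}$ for all large $t$, where $c$ does not depend on $t$.*

**Proof.** Choose $M>0$ such that $P(|T-\beta|>M)\le1/4$ throughout $\Theta_s$, and let $H=\{(x,g):T(x,g)\ge1\}$. Consider an auxiliary parameter $(B,\gamma^*,\alpha^*)\in\Theta_s$ with $B\in[M+1,M+2]$. Under this parameter,

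$$(x,g)=(\gamma^*,\,B\gamma^*+\alpha^*)+(\eta,\,B\eta+e)$$

lies in $H$ with probability at least $3/4$. The last vector has a bounded density, and lies in some cube $[-R,R]^{2L}$ with probability at least $3/4$, both uniformly in $B$. Hence the cube with centre $(\gamma^*,B\gamma^*+\alpha^*)$ and half-width $R$ meets $H$ in a set of Lebesgue measure at least $c_0>0$, where $c_0$ is the same for all these parameters.

Let $N=\{2,\dots,s+1\}$. For part 1, take $\gamma^*$ supported on $N$ and $\alpha^*=-B\gamma^*$, so that the centre is $(\gamma^*,0)$. Let each $\gamma_j^*$, $j\in N$, run through the multiples of $3R$ in $[0,t]$. This gives at least $ct^s$ disjoint cubes.

The map $(x,g)\mapsto(x/t,g)$ multiplies measure by $t^{-L}$ and sends $H$ into $\{T\ge t\}$. It sends all the cubes into a bounded set that does not depend on $t\ge1$. The true density of $(x,g)$ is bounded away from zero on that set, and part 1 follows.

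For part 2, also let $\gamma_1^*$ run through the multiples of $3R$ in $[t/(M+2),t/(M+1)]$. Take $B=t/\gamma_1^*$, $\alpha_N^*=-B\gamma_N^*$, and $\alpha_j^*=0$ outside $N$. The centres are now $(\gamma^*,\alpha^t)$, and for large $t$ there are at least $ct^{s+1}$ disjoint cubes. After the same rescaling, $(x,g-\alpha^t)$ ranges over a fixed bounded set. Under $(\beta,\gamma,\alpha^t)$ its density does not depend on $t$, and part 2 follows. ■

**Corollary 1** *Let $1\le s\le L-2$ and $p>L-s-1$. Every homogeneous estimator has $\sup_{\Theta_s}E|T-\beta|^p=\infty$.*

**Proof.** Otherwise $T$ withstands $s$ invalid instruments, by Markov's inequality. Part 2 then gives $E|T-\beta|^p\ge ct^{p-(L-s-1)}$ at $(\beta,\gamma,\alpha^t)\in\Theta_s$, which is unbounded in $t$. ■

## 4 The Lasso and Median Estimators

**Proposition 1** *The unweighted Lasso has tail index $L$, for any fixed or data-dependent $\lambda$. For fixed $\lambda$ it does not withstand one invalid instrument.*

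**Proof.** Let $f(r)=\min_a\{\frac12(r-a)'Q(r-a)+\lambda\|a\|_1\}$, so that the estimator $\widehat\beta$ minimises $f(g-xb)$. Then

$$c\min(\|r\|^2,\lambda\|r\|)\le f(r)\le C\min(\|r\|^2,\lambda\|r\|),$$

with constants free of $\lambda$. The upper bound follows by taking $a=0$ or $a=r$. The lower bound holds because one of $\|a\|$ and $\|r-a\|$ is at least $\|r\|/2$. Therefore $f(r)\le f(r')$ implies $\|r\|\le C\|r'\|$, and so

$$\|x\|\,|\widehat\beta-b|\le C\|g-xb\|\quad\text{for all } b \text{ and } \lambda. \tag{5}$$

Taking $b=\beta$ and using Lemma 1 gives the upper bound on the tail. For the lower bound, let $tx$ and $g/2$ both lie in a small fixed ball around $\iota$. This event has probability at least $ct^{-L}$, and on it (5) with $b=2t$ gives $\widehat\beta\ge t$. The last claim follows from part 1 of Theorem 1. ■

**Proposition 2** *For fixed $\lambda$, the standardised Lasso has tail index $L-1$, and $\sup_{\Theta_1}P(|\widehat\beta-\beta|>t)\asymp t^{-(L-2)}$. It withstands one invalid instrument but not two.*

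**Proof.** See Appendix A.1. ■

**Remark 1** Proposition 2 of WFDS concerns the failure of the Lasso under strong invalid instruments. Their Remark 4 notes that standardisation repairs it when only one instrument is invalid. The repair costs exactly one moment, and by Theorem 1 no homogeneous estimator withstands an invalid instrument at a lower cost.

**Proposition 3** *Let $m=\lceil L/2\rceil$. The median estimator has tail index $m$. For $1\le k<m$,*

$$\sup_{\Theta_k}P(|\widehat\beta_m-\beta|>t)\asymp t^{-(m-k)},$$

*and $\sup_{\|\alpha\|_0\le k}E|\widehat\beta_m-\beta|^{m-k}=\infty$ for every $\beta$ and $\gamma$. For fixed $\lambda$, the upper bounds also hold for the adaptive Lasso started from $\widehat\beta_m$. If $L$ is odd, all the statements hold for it.*

**Proof.** Set $\beta=0$. At least $m$ ratios are as large as $\widehat\beta_m$ in absolute value, and at least $m-k$ of these are valid. Hence $|\widehat\beta_m|\le\|e\|_\infty/\xi_{m-k}$, also for $k=0$. The upper bounds follow from Lemmas 1 and 2.

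For the lower bounds, let $\alpha_j=\bar a$ for $j\le k$ and $\alpha_j=0$ otherwise. Fix $R>2\kappa$, and consider the event

$$g_j-\alpha_j\in[R,R+1]\ \text{ for all } j,\qquad x_j\in(0,1/t]\ \text{ for } k<j\le m,\qquad x_j\in[1,2]\ \text{ otherwise}.$$

Its probability is at least $ct^{-(m-k)}$, with $c$ free of $\bar a$. On it all ratios are positive. If $1\le t\le\bar a/(2R)$, the first $m$ ratios are at least $Rt$, so that $\widehat\beta_m\ge Rt/2$. This proves the lower bound over $\Theta_k$. Integrating over $t$ gives $E|\widehat\beta_m|^{m-k}\ge c\log\bar a$ for large $\bar a$.

With $k=0$ there is no upper limit on $t$. The corresponding set of values of $(x,g)$ has probability at least $ct^{-m}$ under every parameter, which gives the tail index.

If $L$ is odd, then $\widehat\beta_m=g_j/x_j$ for some $j$, and $\widetilde\alpha_j=0$. On the same event, Lemma 2 gives $x_j\widehat\beta_{ad}\ge g_j-\kappa\ge g_j/2$, so $\widehat\beta_{ad}\ge\widehat\beta_m/2$. ■

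**Remark 2** Suppose that the valid instruments have a majority of one, $L=2k+1$. The median estimator and the adaptive Lasso started from it then have infinite worst-case mean absolute error, although the oracle model has $k$ overidentifying restrictions.

## 5 An Estimator that Attains the Bound and Adaptive Lasso

Let $h=L-s$. Define the *least quantile estimator* $\widehat\beta_q$ as the smallest $b$ that minimises the $h$-th smallest of the values $|g_j-x_jb|$, $j=1,\dots,L$. The criterion is piecewise linear. It is minimised where a residual is zero or two absolute residuals are equal, so there are $O(L^2)$ candidates.

On $\Theta_s$, at least $h$ of the residuals at $b=\beta$ equal $e_j$. There is therefore a set $W$ of $h$ instruments with

$$|g_j-x_j\widehat\beta_q|\le\|e\|_\infty,\qquad j\in W. \tag{6}$$

**Theorem 2** *Let $1\le s\le L-2$. Let $T$ be $\widehat\beta_q$, or the adaptive Lasso started from $\widehat\beta_q$ with fixed $\lambda$. Then*

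$$\sup_{\Theta_s}E|T-\beta|^{L-s-1}<\infty,$$

*and $T$ has tail index $L-s$.*

**Proof.** Set $\beta=0$ and first let $T=\widehat\beta_q$. Condition on $e$, so that $g=\alpha+e$ is fixed, and let $\rho=\sqrt L\|e\|_\infty$. By (6), at least one of the events

$$E_W=\{\|g_W-x_WT\|\le\rho\},\qquad|W|=h,$$

occurs. It suffices to show that $E[|T|^{h-1}1_{E_W}\mid e]\le C\rho^{h-1}$, with $C$ free of $\gamma$, $\alpha$ and $e$.

If $\|g_W\|\le2\rho$, then $|T|\le3\rho/\|x_W\|$ on $E_W$. As $x_W$ has a bounded density in $h$ dimensions, $E[\|x_W\|^{-(h-1)}\mid e]\le C$.

If $\|g_W\|>2\rho$, write $x_W=\zeta g_W/\|g_W\|+x^\perp$, with $x^\perp$ orthogonal to $g_W$. On $E_W$ we have $\big|\|g_W\|-\zeta T\big|\le\rho$ and $|T|\,\|x^\perp\|\le\rho$. Thus $|\zeta T|$ lies between $\frac12\|g_W\|$ and $\frac32\|g_W\|$, and

$$|T|\le\frac{3\|g_W\|}{2|\zeta|},\qquad\|x^\perp\|\le\frac{2\rho|\zeta|}{\|g_W\|}.$$

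Given $e$ and $\zeta$, the vector $x^\perp$ is normal in $h-1$ dimensions. Its variance is bounded below by the smallest eigenvalue of $\operatorname{Var}(x\mid e)$. The second inequality therefore has conditional probability at most $C(\rho|\zeta|/\|g_W\|)^{h-1}$. Multiplying this by the $(h-1)$-th power of the first bound, both $\zeta$ and $\|g_W\|$ cancel, leaving $C\rho^{h-1}$.

This proves the moment bound for $\widehat\beta_q$. Lemmas 1 and 2 extend it to the adaptive Lasso, because $\xi_{L-k}\ge\xi_h$.

Both estimators are thus homogeneous and withstand $s$ invalid instruments, so Theorem 1 bounds their tails from below. At any $\alpha$, (6) with $\alpha+e$ in place of $e$ gives

$$|\widehat\beta_q-\beta|\le2\|\alpha+e\|_\infty/\xi_h. \tag{7}$$

Lemmas 1 and 2 now give the matching upper bound. ■

Together with Corollary 1, this shows that a homogeneous estimator with $p$-th moment bounded over $\Theta_s$ exists if and only if $p\le L-s-1$.

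**Remark 3** To move the median a long way, invalid instruments need only lie on the same side of it. To move $\widehat\beta_q$, they must agree with each other to within $\|e\|_\infty$. Instruments with a common estimand $\beta+t$ have residuals $e_j-t\eta_j$ at that value, so for large $t$ the first-stage noise makes such agreement unlikely. This is also why Theorem 2 needs no majority of valid instruments. Consistency does require identification, which we assume next.

**Theorem 3** *Let $n\to\infty$, with $n^{-1}\mathbf Z'\mathbf Z$ converging to a nonsingular matrix. Let $\Sigma$ and $(\beta,\gamma,\alpha)\in\Theta_s$ be fixed, $1\le s\le L-2$. Suppose that all $\gamma_j\ne0$, and that no $L-s$ instruments share a non-zero value of $\alpha_j/\gamma_j$. Let the non-random penalty satisfy $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt n)$. Then the adaptive Lasso started from $\widehat\beta_q$ selects $A_0$ with probability tending to one, and*

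$$E\big|\sqrt n(\widehat\beta_{ad}-\widehat\beta_{or})\big|^p\to0\qquad\text{for all } 0<p<L-s.$$

*If $k<L/2$, the same holds for the adaptive Lasso started from $\widehat\beta_m$, for $0<p<\lceil L/2\rceil$.*

**Proof.** See Appendix A.3. ■

The identification condition holds automatically if $s<L/2$. For $s=k$ it says that the valid instruments form the largest group. If $L-s\ge3$, the normalised mean squared error of the estimator started from $\widehat\beta_q$ converges to that of the oracle. If $k<s$, the oracle has a moment of order $L-s$. By Theorem 1, the range of $p$ can then not be enlarged for any homogeneous estimator that withstands $s$ invalid instruments.

Table 1 collects the results so far. Its last column gives the exponent of $\sup_{\Theta_k}P(|T-\beta|>t)$, for $k$ between one and the number of invalid instruments withstood.

**Table 1.** Tail indices for fixed $\lambda$, with $m=\lceil L/2\rceil$

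| Estimator | Invalid instruments withstood | Tail index | Worst-case index |
|---|---|---|---|
| Unweighted Lasso | $0$ | $L$ | – |
| Standardised Lasso | $1$ | $L-1$ | $L-2$ |
| Median, and its adaptive Lasso for odd $L$ | $m-1$ | $m$ | $m-k$ |
| Least quantile, and its adaptive Lasso | $s$ | $L-s$ | $L-s-1$ |
| Largest possible, by Theorem 1 | $s$ | $L-s$ | $L-s-1$ |

## 6 Post-Lasso Estimators

The post-Lasso estimator is $\widehat\beta_{post}=\widehat\beta_{\widehat V}$, where $\widehat V$ is the set of instruments with $a_j=0$ at the minimum of (3). It is used to remove the shrinkage bias.

Besides a fixed $\lambda$, we consider the stopping rule that WFDS adapt from Andrews (1999), here with the statistic of Sargan (1958) and critical values in $(0,n)$. Among the overidentified models on the Lasso path that pass the test, this *Sargan rule* selects one with the most valid instruments. If none passes, it reports the end of the path, $\lambda\downarrow0$.

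**Theorem 4** *Let $L\ge8$, and let $\lambda$ be fixed or chosen by the Sargan rule.*

1. *The unweighted post-Lasso estimator has tail index $3$.*
2. *The standardised post-Lasso estimator satisfies $P(|\widehat\beta_{post}|>t)\ge ct^{-3}$ for large $t$ at every parameter value, and so has no third moment. If $L$ is even, the same holds for the post-adaptive Lasso started from the median.*

**Proof.** See Appendix A.4. ■

The Lasso can treat a single, almost irrelevant instrument as the only valid one, if the others pull in opposite directions and nearly balance. Their penalties keep the Lasso estimate in place, and re-estimation removes them. With the $96$ instruments of the application in WFDS, the unweighted Lasso has $95$ integer moments under Assumption 1, and its post-Lasso version has two.

A simple remedy is to admit only models with at most $s$ instruments selected as invalid. Then $|\widehat\beta_{post}-\beta|\le C\|\alpha+e\|/\xi_{L-s}$, and all moments of order below $L-s$ exist.

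## 7 Estimators that Need Not Be Homogeneous

Homogeneity cannot be dropped from Theorem 1, since moments can be restored by keeping denominators away from zero, as in Fuller (1977). The exponent $L-s$ nevertheless limits every uniformly consistent estimator, once performance is averaged over instrument strength. Averaging in this way is analogous to the diversity order of fading channels, see Zheng and Tse (2003).

Let $n^{-1}\mathbf Z'\mathbf Z$ converge to a nonsingular matrix. Call a sequence of arbitrary estimators $T_n$ *uniformly consistent under $s$ invalid instruments* if, for every $\beta$, $\Sigma$ and $\delta>0$,

$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup P(|T_n-\beta|>\delta)=0.$$

The supremum is over $\|\alpha\|_0\le s$ and $\sqrt n\min_j|\gamma_j|\ge K$. For a nonsingular normal distribution $\Pi$ on $\mathbb R^L$, and fixed $\beta$, $\Sigma$ and $\delta$, define

$$R_{n,k}=\int\sup_{\|\alpha\|_0\le k}P(|T_n-\beta|>\delta)\,d\Pi(\gamma).$$

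**Theorem 5** *Let $0\le k\le s<L/2$. If $T_n$ is uniformly consistent under $s$ invalid instruments, then $R_{n,k}\ge cn^{-(L-s-k)/2}$ for large $n$. The estimator $\widehat\beta_q$ is uniformly consistent in this sense and has $R_{n,k}\le Cn^{-(L-s-k)/2}$.*

**Proof.** Partition the instruments into sets $I$, $N$ and $W$, of sizes $k$, $s$ and $L-s-k$. Let $\sqrt n\gamma_j\in[K,2K]$ on $W$ and $\gamma_j\in[1,2]$ elsewhere. These values of $\gamma$ have $\Pi$-measure at least $cn^{-|W|/2}$.

Let $P_0$ have effect $\beta$ and direct effects $3\delta\gamma_j$ on $I$ only. Let $P_1$ have effect $\beta+3\delta$, direct effects $-3\delta\gamma_j$ on $N$ only, and errors $(\varepsilon_i-3\delta v_i,v_i)$. The two distributions of the data differ only by a shift $3\delta\mathbf Z_W\gamma_W$ in the mean of $\mathbf y$. This shift has bounded norm, so $E_0[(dP_1/dP_0)^2]\le C$.

Let $F=\{|T_n-\beta-3\delta|\le\delta\}$. For a large fixed $K$ and all large $n$, $P_1(F)\ge1/2$. The Cauchy-Schwarz inequality gives $P_0(F)\ge1/(4C)$, and on $F$ we have $|T_n-\beta|>\delta$. This proves the lower bound.

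The set in (6) contains at least $L-s-k$ valid instruments, so $|\widehat\beta_q-\beta|\le2\|e\|_\infty/\xi_{L-s-k}$. With $k=s$ this gives uniform consistency. When $\gamma$ is drawn from $\Pi$, the subvectors of $x$ have densities given $(e,\eta)$ that are bounded uniformly in $n$. The argument of Lemma 1 then gives $R_{n,k}\le CE\|e\|^{L-s-k}\le Cn^{-(L-s-k)/2}$. ■

For $k=0$ the exponent is the same $L-s$ as in Theorem 1. For errors of a fixed size $\delta$, each invalid instrument lowers it by one, whatever the estimator. The advantage of $\widehat\beta_q$ described in Remark 3 concerns the far tails.

## 8 Conclusions

With normal errors and $1\le s\le L-2$, the classical rule for the moments of 2SLS carries over to $s$ invalid instruments of unknown identity. A homogeneous estimator can have uniformly bounded moments up to order $L-s-1$, and no further. The adaptive Lasso attains this order when it is started from a least quantile estimator, and it keeps its oracle property under the conditions of Theorem 3. Starting from the median, or re-estimating by 2SLS after selection, can lose most of these moments.

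The events behind these results involve first-stage estimates close to zero. They are rare when every instrument is strong, and a simulation of such a design need not reveal them. We have not treated non-normal errors, post-Lasso estimators tuned by cross-validation, or the post-adaptive Lasso with odd $L$.

## References

[1] Andrews, D.W.K., (1999), Consistent Moment Selection Procedures for Generalized Method of Moments Estimation, *Econometrica* 67, 543-564.

[2] Andrews, I. and A. Mikusheva, (2026), AI in Econometric Theory: An Example, arXiv:2610.35831.

[3] Burman, A., A. Datta and E.L. Ogburn, (2026), Selection-Free Inference for Mode-Based Estimators under the Plurality Rule, arXiv:2612.04838.

[4] Fuller, W.A., (1977), Some Properties of a Modification of the Limited Information Estimator, *Econometrica* 45, 939-953.

[5] Guo, Z., H. Kang, T.T. Cai and D.S. Small, (2018), Confidence Intervals for Causal Effects with Invalid Instruments by Using Two-Stage Hard Thresholding with Voting, *Journal of the Royal Statistical Society B* 80, 793-815.

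[6] Hahn, J., J. Hausman and G. Kuersteiner, (2004), Estimation with Weak Instruments: Accuracy of Higher-Order Bias and MSE Approximations, *Econometrics Journal* 7, 272-306.

[7] Han, C., (2008), Detecting Invalid Instruments using $L_1$-GMM, *Economics Letters* 101, 285-287.

[8] He, X., J. Jurečková, R. Koenker and S. Portnoy, (1990), Tail Behavior of Regression Estimators and their Breakdown Points, *Econometrica* 58, 1195-1214.

[9] Kang, H., Z. Guo, Z. Liu and D.S. Small, (2024), Identification and Inference with Invalid Instruments, arXiv:2407.19558.

[10] Kang, H., A. Zhang, T.T. Cai and D.S. Small, (2016), Instrumental Variables Estimation with some Invalid Instruments and its Application to Mendelian Randomization, *Journal of the American Statistical Association* 111, 132-144.

[11] Kinal, T.W., (1980), The Existence of Moments of k-Class Estimators, *Econometrica* 48, 241-249.

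[12] Mariano, R.S., (1972), The Existence of Moments of the Ordinary Least Squares and Two-Stage Least Squares Estimators, *Econometrica* 40, 643-652.

[13] Rousseeuw, P.J., (1984), Least Median of Squares Regression, *Journal of the American Statistical Association* 79, 871-880.

[14] Sargan, J.D., (1958), The Estimation of Economic Relationships Using Instrumental Variables, *Econometrica* 26, 393-415.

[15] Windmeijer, F., H. Farbmacher, N. Davies and G. Davey Smith, (2017), On the Use of the Lasso for Instrumental Variables Estimation with Some Invalid Instruments, HEDG Working Paper 17/22, University of York. Published in 2019 in *Journal of the American Statistical Association* 114, 1339-1350.

[16] Windmeijer, F., X. Liang, F.P. Hartwig and J. Bowden, (2021), The Confidence Interval Method for Selecting Valid Instrumental Variables, *Journal of the Royal Statistical Society B* 83, 752-776.

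[17] Zheng, L. and D.N.C. Tse, (2003), Diversity and Multiplexing: A Fundamental Tradeoff in Multiple-Antenna Channels, *IEEE Transactions on Information Theory* 49, 1073-1096.

[18] Zou, H., (2006), The Adaptive Lasso and Its Oracle Properties, *Journal of the American Statistical Association* 101, 1418-1429.

## A Appendix

### A.1 Proof of Proposition 2

Let $k\le1$ and $\beta=0$. Define $q_j=x_j\mathbf M_{\widehat d}\mathbf Z_j$ and $\ell_j=\|q_j\|=w_j|x_j|$. Then $\sum_jq_j=0$ and $w_j\le C$. For any coefficients $\theta_1,\dots,\theta_L$,

$$\Big\|\sum_j\theta_jq_j\Big\|=\min_\theta\Big\|\sum_j(\theta_j-\theta)x_j\mathbf Z_j\Big\|\ge c\min_\theta\max_j|\theta_j-\theta|\,|x_j|. \tag{8}$$

Label the two valid instruments with the largest $|x_j|$ as $1$ and $2$, so that $|x_1|\ge|x_2|\ge\xi_{L-k-1}$. Let $\bar q_j=q_j/\ell_j$. By (8),

$$\min(\ell_1,\ell_2)\ge c|x_2|,\qquad\|\bar q_1-\bar q_2\|\ge c\min(1/w_1,1/w_2)\ge c.$$

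The triangle inequality and the parallelogram law give

$$\ell_1+\ell_2-\|q_1+q_2\|\ge\min(\ell_1,\ell_2)\,(2-\|\bar q_1+\bar q_2\|)\ge\tfrac14\min(\ell_1,\ell_2)\|\bar q_1-\bar q_2\|^2\ge c|x_2|.$$

As $A_0$ has at most one element, $\sum_{A_0}\ell_j=\|\sum_{V_0}q_j\|$. Hence

$$\sum_{V_0}\ell_j-\sum_{A_0}\ell_j\ge c|x_2|. \tag{9}$$

Let $(b,a)$ be the minimiser, and suppose that $b>0$, the other case being symmetric. By (4), $\|g-xb-a\|_\infty=\|Su\|_\infty\le C_0$. Put $\rho=\|e\|_\infty+C_0$. If $j$ is valid and $|x_j|b>\rho$, then $a_j$ has the sign of $-x_j$, so $x_ju_j=-\lambda\ell_j$. The other valid instruments have $\ell_j\le C\rho/b$. As $x_ju_j\le\lambda\ell_j$ for all $j$,

$$0=x'u\le\lambda\Big(\sum_{A_0}\ell_j-\sum_{V_0}\ell_j\Big)+\frac{C\rho}{b}.$$

With (9), this gives $|b|\le C\rho/\xi_{L-k-1}$.

Lemma 1 now gives both upper bounds, so the estimator withstands one invalid instrument. Theorem 1 with $s=1$ gives both lower bounds. With $s=2$ it shows that the estimator does not withstand two. ■

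### A.2 Conditions for selecting a given set

Take a partition $(V,A)$ of the instruments, signs $\sigma_j$ for $j\in A$, and a number $b$. Define

$$u_j=\lambda w_j\sigma_j\ \ (j\in A),\qquad u_V=S_{VV}^{-1}(g_V-x_Vb-S_{VA}u_A),\qquad a=g-xb-Su,$$

so that $a_V=0$. Consider the conditions

$$\text{(K1)}\ \ |u_j|<\lambda w_j\ \text{ on } V,\qquad\text{(K2)}\ \ \sigma_ja_j>0\ \text{ on } A,\qquad\text{(K3)}\ \ x'u=0.$$

If they hold, then $(b,a)$ minimises (3), by (4). If also $x_V\ne0$, it is the only minimiser, and so $\widehat V=V$. Indeed, all minimisers share the value of $xb+a$ by strict convexity, and hence share $u$. Then (K1) forces $a_V=0$, which determines $b$. Conversely, (K3) holds at any minimiser with $\widehat V=V$ and signs $\sigma$.

### A.3 Proof of Theorem 3

Here constants do not depend on $n$. Let $\omega=\|(e,\eta)\|$, and note that $\sqrt n\,\omega$ has normal tails uniformly in $n$. For a small $\delta>0$, let $F_n=\{\omega\le\delta\}$ and $E_n=\{\omega\le\delta(\lambda_n/n)^{1/2}\}$.

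On $F_n$, all $|x_j|\ge c$. Consider a set of $h$ instruments that contains an invalid one. By assumption its values of $\alpha_j/\gamma_j$ are not all equal, so on $F_n$ its largest absolute residual is at least $c$ for every $b$. For small $\delta$ the set $W$ in (6) therefore lies in $V_0$, and $|\widehat\beta_q-\beta|\le C\omega$. Also $|\widehat\beta_{or}-\beta|\le C\omega$.

*On $E_n$.* For large $n$, $|\widetilde\alpha_j|\le C\omega$ on $V_0$ and $|\widetilde\alpha_j|\ge c$ on $A_0$. Apply Appendix A.2 with $(V,A)=(V_0,A_0)$ and $\sigma_j=\operatorname{sgn}(\alpha_j)$. Then $\|u_A\|\le C\lambda_n$, and (K3) is solved by

$$b=\widehat\beta_{or}+\frac{(x_A-S_{AV}S_{VV}^{-1}x_V)'u_A}{x_V'S_{VV}^{-1}x_V}=\widehat\beta_{or}+O(\lambda_n/n).$$

Hence $\|u_V\|\le C(n\omega+\lambda_n)$. For $j\in V$,

$$|u_j\widetilde\alpha_j|\le C(n\omega^2+\lambda_n\omega)\le(C\delta^2+o(1))\lambda_n,$$

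which gives (K1) for small $\delta$. Further, $a_A=\alpha_A+o(1)$, which gives (K2). So the adaptive Lasso selects $A_0$, and $\sqrt n|\widehat\beta_{ad}-\widehat\beta_{or}|\le C\lambda_n/\sqrt n\to0$. Note that $P(E_n)\to1$.

*On $F_n\setminus E_n$.* Here $\kappa\le C(\lambda_n/n)^{1/2}\le C\omega$, so Lemma 2 gives $|\widehat\beta_{ad}-\widehat\beta_{or}|\le C\omega$. The contribution to the expectation is at most $CE[(\sqrt n\,\omega)^p1_{E_n^c}]$, which tends to zero.

*Outside $F_n$.* By (7) and Lemma 2, the errors of both estimators are at most $C(1+\|e\|)/\xi_h$. The constant in Lemma 1 is $O(n^{h/2})$, so their moments of any order $p'\in(p,h)$ are $O(n^{h/2})$. As $P(F_n^c)\le C\exp(-cn)$, Hölder's inequality shows that this contribution also tends to zero.

For the median, the proof of Proposition 3 gives $|\widehat\beta_m-\beta|\le C\omega$ on $F_n$, and $|\widehat\beta_m-\beta|\le\|\alpha+e\|_\infty/\xi_m$ everywhere. As $L-k\ge m$, the same argument applies with $m$ in place of $h$. ■

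### A.4 Proof of Theorem 4

**Upper bound for the unweighted Lasso.** Set $\beta=0$ and condition on $e$, so that $g$ is fixed. Consider each partition $(V,A)$ and sign vector $\sigma$ in turn. The case $V=\emptyset$ requires $\sigma'x=0$ and has probability zero. Otherwise $|\widehat\beta_V|>t$ implies $\|x_V\|\le r$, where $r=C\|g\|/t$. For $|V|\ge3$, this has probability at most $Cr^3$.

Under the Sargan rule, a model on the path with $|V|=2$ has $|\sigma'x_A|\le\|x_V\|_1$, by (4). Three linearly independent linear forms in $x$ are then at most $2r$ in absolute value, which has probability at most $Cr^3$. The end of the path is covered by (5).

For fixed $\lambda$ and $|V|\le2$, condition (K3) reads

$$\lambda\sigma'x_A+x_V'S_{VV}^{-1}(g_V-\lambda S_{VA}\sigma)=b\,x_V'S_{VV}^{-1}x_V,$$

where $|b|\le C\|g\|/\|x\|$ by (5). Fix $i\in A$. Given the other elements of $x$, this confines $x_i$ to an interval of length at most $Cr^2\|g\|/\|x_{A\setminus i}\|$. As $A\setminus i$ has at least two elements, $E[\|x_{A\setminus i}\|^{-1}\mid e,x_V]\le C$. The probability is therefore at most $C\|g\|r^{|V|+2}$.

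Taking expectations over $e$ gives $P(|\widehat\beta_{post}|>t)\le Ct^{-3}$ for large $t$ in both cases.

**Lower bounds.** Take $V=\{1\}$ for a fixed penalty $\lambda_0$. For the Sargan rule, take $V=\{1,2\}$ and any $\lambda_0>0$. Let $A=V^c$ and $\phi(x,g)=\sum_{j\in A}\sigma_jw_jx_j$.

*Step 1: a base point.* We find signs $\sigma$ and a point $(x,g)$ with $x_V=0$ that have three properties.

(a) (K1) and (K2) hold at $b=0$ and $\lambda=\lambda_0$, and the weights are smooth near the point.

(b) $\phi$ changes sign at the point, along a line on which $x_V=0$.

(c) $g_j\ne0$ on $V$, $x_j\ne0$ on $A$, and the ratios on $A$ are distinct.

For the unweighted and standardised Lasso, split $A$ into sets $A_+$ and $A_-$ of at least two instruments each. Put $(x_j,\sigma_j)=(1,1)$ on $A_+$ and $(x_j,\sigma_j)=(\theta,-1)$ on $A_-$. All weights are positive and $\phi$ is real analytic in $\theta>0$. It is positive for small $\theta$ and negative for large $\theta$. Fix a zero at which it changes sign. Choose $g_V$ with non-zero elements, and so close to $S_{VA}u_A$ that (K1) holds. Then choose $g_A$ with signs $\sigma$ and distinct ratios, and so large that (K2) holds.

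For the adaptive Lasso, let $L=2m$. Choose distinct numbers $\pi_j$, $j\in A$, of which $m$ are negative and $m-|V|\ge2$ are positive. Let the two nearest to zero be $-1$ and $1$, and let $\sum_A1/\pi_j=0$. This is possible because the absolute reciprocals of the other negative numbers can have any sum in $(0,m-1)$. Put $x_j=R$, $g_j=R\pi_j$ and $\sigma_j=\operatorname{sgn}(\pi_j)$ on $A$, and let $g_V$ have positive elements.

At nearby points where $x_V$ has positive elements, the ratios on $V$ are the largest. The median is then the average of the two ratios near $\pm1$, and we extend it smoothly to $x_V=0$ by this formula. We have $\phi=\sum_A1/(\widehat\pi_j-\widehat\beta_m)$, which changes sign as the $g_j$ of the lowest ratio varies. At the base point, $w_j=1/g_j$ on $V$ and $u_A=O(1/R)$. Hence (K1) and (K2) hold for small $g_V$ and large $R$.

*Step 2: the probability of selecting $V$.* In the coordinates other than $x_V$, take a small cylinder $U$ around the base point, with its axis along the line in (b). Choose it so that $\phi$ has opposite signs on the two end faces. By continuity, we can arrange that (K1) and (K2) hold on $U$ whenever $\|x_V\|$, $|b|$ and $|\lambda-\lambda_0|$ are at most some $\delta>0$.

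As $S_{VV}^{-1}g_V\ne0$, there is a closed ball $\mathcal B$ in the open positive orthant with $|\bar x'S_{VV}^{-1}g_V|\ge c$ for all $\bar x\in\mathcal B$, throughout $U$ if $U$ is small enough. Let $x_V\in\epsilon\mathcal B$, with $\epsilon$ small. Then

$$G=x_V'S_{VV}^{-1}g_V,\qquad D=x_V'S_{VV}^{-1}x_V$$

are of exact order $\epsilon$ and $\epsilon^2$, so $|\widehat\beta_V|=|G|/D\ge c/\epsilon$. Condition (K3) reads

$$G-bD+\lambda\psi=0,$$

where $\psi=\phi+O(\epsilon)$ does not depend on $b$ or $\lambda$.

The function $G+\lambda_0\psi$ has opposite signs on the end faces, so it vanishes on each segment of $U$ parallel to the axis. It is Lipschitz, uniformly in $\epsilon$. For small $r$, the inequality $|G+\lambda_0\psi|\le r$ therefore holds on a subset of $U$ of measure at least $cr$.

For the fixed penalty, take $r=c'\epsilon^2$ with $c'$ small. Then (K3) has a solution with $\lambda=\lambda_0$ and $|b|\le\delta$. Thus $\widehat V=V$ and $|\widehat\beta_V|\ge c/\epsilon$ on a set of measure at least $c\epsilon\cdot\epsilon^2$. The density of $(x,g)$ is bounded away from zero there, which proves the claim for fixed $\lambda$.

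For the Sargan rule, take $r=c'\epsilon$. Then (K3) has a solution with $b=0$ and $|\lambda-\lambda_0|\le\delta$. So $V$ lies on the path, with $|\widehat\beta_V|\ge c/\epsilon$, on an event of probability at least $c\epsilon^2\cdot\epsilon$.

*Step 3: the Sargan test.* The statistic for a set $V'$ is

$$J_{V'}=\frac{n\Delta_{V'}}{\Delta_{V'}+\|\mathbf M_Z(\mathbf y-\mathbf d\widehat\beta_{V'})\|^2},\qquad\Delta_{V'}=\min_b\,(g_{V'}-x_{V'}b)'S_{V'V'}^{-1}(g_{V'}-x_{V'}b).$$

Let $V'\ne V$ have at least two elements. By (c), $x_{V'}$ and $g_{V'}$ are linearly independent at the base point. For small $U$ and $\epsilon$ we thus have $\Delta_{V'}\ge c$ and $|\widehat\beta_{V'}|\le C$.

The event $\{\|\mathbf M_Z\mathbf y\|\le\delta',\ \delta'/2\le\|\mathbf M_Z\mathbf d\|\le\delta'\}$ has positive probability and is independent of $(x,g)$. For a small fixed $\delta'$, it makes every such $J_{V'}$ so close to $n$ that the test rejects. On the same event $J_V\to0$ as $\epsilon\to0$, because $\Delta_V$ is bounded and $|\widehat\beta_V|\ge c/\epsilon$. So $V$ is the only overidentified model that passes, and the rule selects it. Hence $P(|\widehat\beta_{post}|\ge c/\epsilon)\ge c\epsilon^3$ for all small $\epsilon$. ■
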